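# Tree Approximation in $L_p$ and in Spaces with Unconditional Wavelet Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baraniuk, DeVore, Kyriazis and Yu used a maximal function to describe the functions with a given order of wavelet tree approximation in the Besov space $B_p=B^0_{p,p}$. They left open the case of $L_p$, $p\ne2$. We solve this problem for $0<p\le\infty$, for compactly supported biorthogonal wavelets with a bounded scaling function.

If $1<p<\infty$ and the wavelets have the usual square function characterization, it suffices to replace the $B_p$ norm by the $L_p$ norm inside their maximal function. Thresholding then gives trees that are near best among trees of the same size. Both facts extend to the Triebel–Lizorkin spaces with $p<\infty$ that the wavelets characterize. For $1<p<\infty$, $p\neq2$, the classes for $L_p$ and $B_p$ are different, and the sharp loss in rate is $(\log n)^{|1/2-1/p|}$.

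For $p\le1$ and $p=\infty$ we apply the maximal function to local approximation errors instead of coefficients. A version containing a supremum over weights holds in every Banach space in which the wavelets are an unconditional basis.

**AMS subject classification:** 41A25, 41A46, 42B25, 42C40.

**Key Words:** tree approximation, approximation classes, maximal functions, thresholding, wavelets.

## 1 Introduction

In tree approximation, a function is approximated by a finite wavelet sum whose index set contains, with each dyadic cube, all of its ancestors. Such sets are cheap to describe, which accounts for their use in compression and adaptive computation. Without the tree constraint, the functions with a given order of $n$-term approximation in $L_p$, $1<p<\infty$, are those whose normalized coefficients lie in a Lorentz sequence space [DJP], [CDH]. With the constraint, the positions of the coefficients matter as well as their sizes.

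Besov conditions that suffice for a given order of tree approximation were found in [CDDD]. An exact description was given by Baraniuk, DeVore, Kyriazis and Yu [BDKY] for errors measured in the space $B_p$, whose norm is the $\ell_p$ norm of the normalized coefficients. Their condition is that a maximal function, formed from averages over subtrees, belong to a Lorentz space. This covers $L_2=B_2$, and they posed the problem of treating $L_p$ for $p\ne2$.

The closest later work known to us concerns algorithms. Binev and DeVore [BD], Binev [Bi], and Binev, Fierro and Veeser [BFV] construct near best trees when the error is a sum of subadditive local errors. Through the square function, such algorithms apply in $L_p$, $1<p<\infty$. They give a tree with $N$ nodes whose error is at most a constant times the best error with $cN$ nodes, $c<1$. Thresholding of residuals over subtrees in $\ell_2$ was studied in [CDD]. For adaptive finite elements, direct and inverse theorems place the approximation classes between nearby smoothness spaces [BDDP], [MSS].

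The present paper answers the question of [BDKY] and extends their theorem to much more general norms. Their proof uses the additivity of $\|\cdot\|_{B_p}^p$ over disjoint sets of coefficients, which $L_p$ lacks. We replace it by a weak type inequality for the maximal function. This treats $L_p$, $1<p<\infty$, and the Triebel–Lizorkin spaces, provided the wavelets characterize them. We also show that, in contrast to $n$-term approximation, $L_p$ and $B_p$ have different classes.

The statement obtained in this way is false in $L_1$ and in the Besov spaces $B^0_{p,r}$ with $r\ne p$. We give a substitute for each situation. The first uses local errors in place of coefficients and covers all $0<p\le\infty$ when the scaling function is bounded. The second covers every Banach space in which the wavelets are an unconditional basis. It is less explicit, since it contains a supremum over weights, but it does not require the error to be a sum of local errors.

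Section 2 fixes the setting and states the theorems. Sections 3 and 4 collect facts about trees and maximal sequences, and Sections 5–8 contain the proofs of the theorems.

## 2 Main results

Let $\mathcal D_j$ be the set of half-open dyadic cubes in $\mathbb R^d$ of side $\ell(I)=2^{-j}$. We call $j$ the *level* of these cubes and put $\mathcal D_+:=\bigcup_{j\ge0}\mathcal D_j$.

Let $\phi,\tilde\phi\in L_2(\mathbb R)$ be compactly supported biorthogonal scaling functions as in [CDF]. We denote by $\psi_I^v,\tilde\psi_I^v$, $v\in\{0,1\}^d$, the associated tensor product functions, normalized in $L_2$. The index $v=0$ gives the scaling functions. Put
$$
a_I^v(f):=\langle f,\tilde\psi_I^v\rangle,\qquad A_I(f):=\sum_v a_I^v(f)\psi_I^v,\qquad a_I(f):=\Big(\sum_v|a_I^v(f)|^2\Big)^{1/2}.
$$
In sums over $v$, the value $v=0$ is included only when $I\in\mathcal D_0$. We identify $f$ with its expansion $\sum_{I\in\mathcal D_+}A_I(f)$ and write $P_\Lambda f:=\sum_{I\in\Lambda}A_I(f)$.

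A *tree* is a finite, possibly empty, set $\mathcal T\subset\mathcal D_+$ that contains the parent of each of its cubes of positive level. A *subtree with root $I$*, always denoted by $\mathcal T_I$, is a finite set of dyadic subcubes of $I$ that contains $I$ and the parent of each of its other cubes. Let $\Sigma_n^t$ consist of the linear combinations of basis functions indexed by a tree with at most $n$ nodes. For a quasi-normed space $X$, put
$$
t_n(f)_X:=\inf_{S\in\Sigma_n^t}\|f-S\|_X,\qquad n\ge0 .
$$
For $\alpha>0$ and $0<q\le\infty$, the class $\mathcal A_q^\alpha(X,tree)$ consists of the $f\in X$ for which
$$
\|f\|_{\mathcal A_q^\alpha(X,tree)}:=\Big(\sum_{n\ge0}\big[(n+1)^\alpha t_n(f)_X\big]^q\frac1{n+1}\Big)^{1/q}\tag{2.1}
$$
is finite. The decreasing rearrangement of a nonnegative sequence $b$ and its Lorentz quasi-norm are
$$
b_n^*:=\inf\{\epsilon\ge0:\#\{I:b_I>\epsilon\}<n\},\qquad 
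\|b\|_{\ell_{\tau,q}}:=\Big(\sum_{n\ge1}[n^{1/\tau}b_n^*]^q\frac1n\Big)^{1/q}.
$$
Infinite exponents are interpreted by suprema. Throughout the paper,
$$
1/\tau:=\alpha+1/p .
$$
Constants $c,C$, and those implicit in $\asymp$, may depend on the wavelets, the spaces and the fixed parameters. They never depend on $f$, $n$, a threshold or a tree.

We first consider spaces $X$ that contain the wavelets and satisfy
$$
\|f\|_X\asymp\Big\|\Big(\sum_{I\in\mathcal D_+}\big[|I|^{-s/d-1/2}a_I(f)\big]^r\chi_I\Big)^{1/r}\Big\|_{L_p}\tag{2.2}
$$
for some $s\in\mathbb R$, $0<p<\infty$ and $0<r\le\infty$. The main examples are the following; see [Me], [FJ], [Ky].

- $L_p$, $1<p<\infty$, with $s=0$ and $r=2$. Here (2.2) holds for the Haar system and whenever $\phi$ and $\tilde\phi$ are Hölder continuous.
- $B_p$, defined by $\|f\|_{B_p}^p:=\sum_{I,v}|I|^{1-p/2}|a_I^v(f)|^p$, with $s=0$ and $r=p$.
- The Triebel–Lizorkin spaces $F^s_{p,r}$, including the local Hardy spaces, if the wavelets have enough smoothness and vanishing moments.

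For $f\in X$ define
$$
\tilde b_I(f):=\sup_{\mathcal T_I}\frac{\|P_{\mathcal T_I}f\|_X}{(\#\mathcal T_I)^{1/p}},\qquad 
b_I(f):=\min_{J\in\mathcal D_+,\ J\supseteq I}\tilde b_J(f),\tag{2.3}
$$
and let $\Lambda_\epsilon:=\{I:b_I(f)>\epsilon\}$. For $X=B_p$ these are the maximal sequences of [BDKY], where the following is proved.

**Theorem 2.1** ([BDKY]) *Let $X=B_p$, $0<p<\infty$. For $\alpha>0$ and $0<q\le\infty$, one has $\|f\|_{\mathcal A_q^\alpha(B_p,tree)}\asymp\|b(f)\|_{\ell_{\tau,q}}$. For $\epsilon>0$, the function $P_{\Lambda_\epsilon}f$ is a best approximation to $f$ from $\Sigma_N^t$, $N=\#\Lambda_\epsilon$.*

Our first two theorems remove the restriction $r=p$.

**Theorem 2.2** *Let $X$ satisfy* (2.2)*, and let $\alpha>0$ and $0<q\le\infty$. A function $f\in X$ belongs to $\mathcal A_q^\alpha(X,tree)$ if and only if $b(f)\in\ell_{\tau,q}$, and*
$$
\|f\|_{\mathcal A_q^\alpha(X,tree)}\asymp\|b(f)\|_{\ell_{\tau,q}}\asymp\|\tilde b(f)\|_{\ell_{\tau,q}}.\tag{2.4}
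$$

The second equivalence shows that the minimum in (2.3) can be omitted. In $L_p$, $1<p<\infty$, the classes are therefore described by a sublinear operator.

**Theorem 2.3** *Let $X$ satisfy* (2.2)*, and let $f\in X$ and $\epsilon>0$. Then $\Lambda_\epsilon$ is a tree, and with $N:=\#\Lambda_\epsilon$,*
$$
\|f-P_{\Lambda_\epsilon}f\|_X\le C\,t_N(f)_X .
$$

The number of nodes is the same on both sides of this inequality.

For $1<p<\infty$, the $n$-term approximation classes of $L_p$ and $B_p$ coincide. The next theorem shows that the tree classes do not, so the condition in Theorem 2.1 does not describe tree approximation in $L_p$.

**Theorem 2.4** *Let $1<p<\infty$, $p\ne2$, and suppose that $L_p$ satisfies* (2.2) *with $s=0$, $r=2$. Put $\delta:=|1/2-1/p|$. Let $(Z_0,Z_1):=(B_p,L_p)$ if $p<2$, and $(Z_0,Z_1):=(L_p,B_p)$ if $p>2$. For every $\alpha>0$:*

(a) *If $t_n(f)_{Z_1}=O(n^{-\alpha})$, then $t_n(f)_{Z_0}=O(n^{-\alpha}(\log n)^\delta)$.*

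(b) *For each positive sequence $\eta_n\to0$, there is an $f$ that belongs to $\mathcal A_q^\alpha(Z_1,tree)$ for all $q$ and satisfies $t_n(f)_{Z_0}\ne O(\eta_nn^{-\alpha}(\log n)^\delta)$.*

*In particular, $\mathcal A_q^\alpha(Z_0,tree)\subsetneq\mathcal A_q^\alpha(Z_1,tree)$ for all $0<q\le\infty$.*

The equivalence (2.4) fails in $L_1$ (Remark 7.4). To reach all values of $p$, we change the numbers to which the maximal function is applied.

Let $I[k]$ be the cube concentric with $I$ of side $(2k+1)\ell(I)$. Fix an integer $m\ge1$ such that all $\psi_I^v$ and $\tilde\psi_I^v$ vanish outside $I[m]$, and fix an integer $L\ge10m$. Put $U_0:=\{0\}$. For $j\ge1$, let $U_j$ be the space of all sums $\sum_{I\in\mathcal D_j}c_I\psi_I^0$; these sums are locally finite. Choose $0<\rho<p$ if $p<\infty$, and $\rho=\infty$ if $p=\infty$. Define
$$
\omega_I(f):=\min_{g\in U_j}|I|^{-1/\rho}\|f-g\|_{L_\rho(I[L])},\qquad I\in\mathcal D_j,\tag{2.5}
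$$
$$
b_I^\sharp(f):=\sup_{\mathcal T_I}\,(\#\mathcal T_I)^{-1/p}\Big\|\max_{J\in\mathcal T_I}\omega_J(f)\chi_J\Big\|_{L_p}.\tag{2.6}
$$
We write $\phi\in C^\beta$ if the derivative of $\phi$ of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$.

**Theorem 2.5** *Let $\phi$ be bounded, $0<p,q\le\infty$ and $\alpha>0$.*

(a) *A function $f\in L_p$ belongs to $\mathcal A_q^\alpha(L_p,tree)$ if and only if $b^\sharp(f)\in\ell_{\tau,q}$, and*
$$
\|f\|_{\mathcal A_q^\alpha(L_p,tree)}\asymp\|b^\sharp(f)\|_{\ell_{\tau,q}}.
$$

(b) *Suppose also that $\phi\in C^\beta$, that its shifts reproduce the polynomials of degree less than $\beta$, and that $\alpha<\beta/d$. Then* (a) *remains true when the spaces $U_j$, $j\ge1$, in* (2.5) *are replaced by the polynomials of degree less than $\beta$. Consequently, all such wavelets give the same class $\mathcal A_q^\alpha(L_p,tree)$.*

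The equivalence (2.4) also fails in $B^0_{p,r}$ for $r\ne p$ (Remark 8.2). Our last theorem covers these spaces. Suppose that $X$ contains the wavelets and that, for some $0<p<\infty$ and some convex set $W$ of nonnegative sequences $w=(w_I^v)$,
$$
\|f\|_X^p\asymp\sup_{w\in W}\sum_{I\in\mathcal D_+}c_I^w(f),\qquad c_I^w(f):=\sum_vw_I^v|a_I^v(f)|^p.\tag{2.7}
$$
There are two main families of examples.

- Every Banach space in which the wavelets are an unconditional basis satisfies (2.7) with $p=1$. Take for $W$ the convex hull of the sequences $(|g(\psi_I^v)|)$ with $\|g\|_{X^*}\le1$.
- Every Besov space $B^s_{u,r}$, $0<u,r\le\infty$, that has its usual wavelet characterization satisfies (2.7) for any finite $p\le\min(u,r)$. Take $w_I^v=|I|^{p(1/u-1/2-s/d)}z_I^v$, where $z\ge0$ ranges over the unit ball of $\ell_{(r/p)'}(\ell_{(u/p)'})$ and the outer norm is over levels.

Define
$$
b_I(f;w):=\min_{J\supseteq I}\,\sup_{\mathcal T_J}\Big(\frac1{\#\mathcal T_J}\sum_{K\in\mathcal T_J}c_K^w(f)\Big)^{1/p},\qquad 
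\bar b_n(f):=\sup_{w\in W}b_n^*(f;w).
$$

**Theorem 2.6** *Let $X$ satisfy* (2.7)*, and let $\alpha>0$ and $0<q\le\infty$. A function $f\in X$ belongs to $\mathcal A_q^\alpha(X,tree)$ if and only if $(\bar b_n(f))_{n\ge1}\in\ell_{\tau,q}$, and*
$$
\|f\|_{\mathcal A_q^\alpha(X,tree)}\asymp\|(\bar b_n(f))\|_{\ell_{\tau,q}}.
$$

The characterization in Theorem 2.1 corresponds to a set $W$ with one element.

## 3 Notation and properties of trees

We write $\hat I$ for the parent of $I$ and $\|\cdot\|_p$ for the quasi-norm of $L_p(\mathbb R^d)$. For a tree $\mathcal T$, let $\partial\mathcal T$ be the set of maximal cubes of $\mathcal D_+\setminus\mathcal T$. These cubes partition $\mathbb R^d$. Each of them has level $0$ or has its parent in $\mathcal T$.

The first lemma is the usual covering argument, applied to subtrees.

**Lemma 3.1** *Let $c_I\ge0$ and $\lambda>0$. The number of cubes $I$ that have a subtree $\mathcal T_I$ with $\sum_{J\in\mathcal T_I}c_J>\lambda\,\#\mathcal T_I$ is at most $\lambda^{-1}\sum_{J\in\mathcal D_+}c_J$.*

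**Proof:** Let $F$ be a finite set of such cubes, with one such subtree fixed for each. Repeatedly select a largest cube of $F$ that is not a node of a previously selected subtree, and select its subtree. The selected subtrees cover $F$.

They are also disjoint. Indeed, suppose that $\mathcal T_J$ is selected after $\mathcal T_I$ and that both contain $K$. Then $K\subseteq J\subseteq I$, so $J\in\mathcal T_I$, contrary to the choice of $J$. Hence $\#F\le\sum\#\mathcal T_I\le\lambda^{-1}\sum_Jc_J$, where the middle sum is over the selected subtrees. □

The next lemma is needed only in §7. Enlargements of this kind are standard; compare [CDD]. For an integer $R\ge1$, let $\mathcal T^R$ be the set of cubes $J$ such that $J\subset I[2R]$ for some $I\in\mathcal T$ of the same level as $J$.

**Lemma 3.2** *The set $\mathcal T^R$ is a tree containing $\mathcal T$, and $\#\mathcal T^R\le(4R+1)^d\#\mathcal T$. If $K\in\partial\mathcal T^R$ has level $j$, then:*

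(i) *no cube of $\mathcal T^R$ of level greater than $j$ meets $K[R]$;*

(ii) *every $I\in\mathcal D_+$ of level at most $j-2$ for which $I[R]$ meets $K$ belongs to $\mathcal T^R$;*

(iii) *every $J\in\partial\mathcal T^R$ that meets $K[R]$ has level $j-1$, $j$ or $j+1$.*

**Proof:** The bound on the cardinality is clear. If $I$ and $J$ have the same positive level and $J\subset I[2R]$, then $\hat J\subset\hat I[R]$. This gives the following property, which also shows that $\mathcal T^R$ is a tree:

$(*)$ If $J\in\mathcal T^R$ has positive level, then all cubes in $\hat J[R]$ of the same level as $\hat J$ belong to $\mathcal T^R$.

If a cube violated (i), then $(*)$ applied to the cube of level $j+1$ containing it would give $K\in\mathcal T^R$. For (ii), let $i$ be the level of $I$, and apply $(*)$ to the ancestor of $K$ of level $i+1$, which lies in $\mathcal T^R$. In (iii), a level of at least $j+2$ is excluded by (i) applied to $\hat J$, and a level of at most $j-2$ is excluded by (ii). □

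## 4 Properties of the maximal sequences

Fix $0<p<\infty$, $0<r\le\infty$ and a nonnegative sequence $(h_I)_{I\in\mathcal D_+}$. For $\Lambda\subset\mathcal D_+$ and a tree $\mathcal T$, put
$$
G_\Lambda:=\Big(\sum_{I\in\Lambda}h_I^r\chi_I\Big)^{1/r},\qquad 
E(\mathcal T):=\|G_{\mathcal D_+\setminus\mathcal T}\|_p,\qquad 
e_n:=\inf_{\#\mathcal T\le n}E(\mathcal T).
$$
We write $G:=G_{\mathcal D_+}$ and assume that $\|h\|_{p,r}:=\|G\|_p$ is finite. With $\sigma:=\min(p,r)$, Minkowski's inequality in $L_{p/\sigma}$ gives, for countable unions,
$$
\|G_{\bigcup_i\Lambda_i}\|_p^\sigma\le\sum_i\|G_{\Lambda_i}\|_p^\sigma.\tag{4.1}
$$

Define
$$
M_I:=\sup_{\mathcal T_I}(\#\mathcal T_I)^{-1/p}\|G_{\mathcal T_I}\|_p .
$$
When $r>p$, the sum of $\|G_{\mathcal T_I}\|_p^p$ over disjoint subtrees can be much larger than $\|G\|_p^p$, so the covering argument does not apply directly. The following weak type inequality holds nevertheless, with an absolute constant.

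**Lemma 4.1** *For every $\epsilon>0$,*
$$
\#\{I:M_I>\epsilon\}\le6\,\epsilon^{-p}\|G\|_p^p.
$$

**Proof:** By homogeneity we may take $\epsilon=1$. Put
$$
\lambda_I:=\Big(\sum_{J\supsetneq I}h_J^r\Big)^{1/r},\qquad 
\lambda_I^+:=\Big(\sum_{J\supseteq I}h_J^r\Big)^{1/r},\qquad 
c_I:=|I|\big[(\lambda_I^+)^p-\lambda_I^p\big]\ge0 .
$$
We have $\lambda_I=0$ on $\mathcal D_0$, and $\lambda_I=\lambda^+_{\hat I}$ otherwise. Hence $\sum_Ic_I|I|^{-1}\chi_I(x)$ telescopes to $G(x)^p$, and
$$
\sum_Ic_I=\|G\|_p^p.\tag{4.2}
$$
Now take a subtree $\mathcal T_I$ and a point $x\in I$, and let $K$ be the smallest cube of $\mathcal T_I$ containing $x$. The same telescoping gives
$$
\sum_{J\in\mathcal T_I}c_J|J|^{-1}\chi_J(x)=(\lambda_K^+)^p-\lambda_I^p\ge G_{\mathcal T_I}(x)^p-\lambda_I^p .
$$
Integrating over $I$, we obtain
$$
\sum_{J\in\mathcal T_I}c_J\ge\|G_{\mathcal T_I}\|_p^p-|I|\lambda_I^p.\tag{4.3}
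$$

Let $F:=\{I:|I|\lambda_I^p>1/2\}$. If $x\in I\in F$, then $|I|^{-1}<2G(x)^p$. The numbers $|I|^{-1}$ for the cubes containing $x$ are distinct powers of $2^d$. Therefore
$$
\#F=\int\sum_{I\in F}|I|^{-1}\chi_I(x)\,dx\le4\|G\|_p^p .
$$
If $I\notin F$ and $M_I>1$, then by (4.3) some subtree satisfies
$$
\sum_{J\in\mathcal T_I}c_J>\#\mathcal T_I-\tfrac12\ge\tfrac12\#\mathcal T_I .
$$
By Lemma 3.1 and (4.2), there are at most $2\|G\|_p^p$ such cubes. □

For the rest of this section, let $\tilde b_I$ be any numbers with $\tilde b_I\asymp M_I$. Put $b_I:=\min_{J\supseteq I}\tilde b_J$ and $\Lambda_\epsilon:=\{I:b_I>\epsilon\}$.

**Lemma 4.2** *For every tree $\mathcal T$ and every $\epsilon>0$,*
$$
\#\{I\notin\mathcal T:\tilde b_I>\epsilon\}\le C\epsilon^{-p}E(\mathcal T)^p.
$$
*In particular, $\Lambda_\epsilon$ is a tree.*

**Proof:** A subtree whose root is outside $\mathcal T$ is disjoint from $\mathcal T$. Thus replacing $h_J$ by $0$ for $J\in\mathcal T$ does not change $M_I$ for $I\notin\mathcal T$. Apply Lemma 4.1 to the new sequence. The choice $\mathcal T=\emptyset$ shows that $\Lambda_\epsilon$ is finite, and it is closed under taking parents because $b_{\hat I}\ge b_I$. □

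**Lemma 4.3** *For every tree $\mathcal T$ and every $\epsilon\ge0$,*
$$
\|G_{\mathcal T\setminus\Lambda_\epsilon}\|_p^p\le C\epsilon^p\,\#(\mathcal T\setminus\Lambda_\epsilon).
$$

**Proof:** Let $K$ run over the maximal cubes of $\mathcal T\setminus\Lambda_\epsilon$. This set is the disjoint union of the subtrees $\mathcal T_K:=\{J\in\mathcal T:J\subseteq K\}$. Each $K$ satisfies $b_K\le\epsilon$, and either $K\in\mathcal D_0$ or $b_{\hat K}>\epsilon$. In both cases $\tilde b_K\le\epsilon$, so $\|G_{\mathcal T_K}\|_p^p\le C\epsilon^p\#\mathcal T_K$. The functions $G_{\mathcal T_K}$ have disjoint supports, and we sum over $K$. □

**Lemma 4.4** *For $n\ge1$ and $k\ge0$,*
$$
n^{1/p}b_n^*\le n^{1/p}\tilde b_n^*\le Ce_{\lfloor n/2\rfloor},\tag{4.4}
$$
$$
e_{2^k-1}^\sigma\le C\sum_{i\ge k}\big(2^{i/p}b^*_{2^i}\big)^\sigma.\tag{4.5}
$$

**Proof:** The first inequality in (4.4) holds because $b\le\tilde b$. Let $0<\epsilon<\tilde b_n^*$ and $\#\mathcal T\le n/2$. At least $n/2$ cubes outside $\mathcal T$ satisfy $\tilde b_I>\epsilon$. Lemma 4.2 gives $n\epsilon^p\le CE(\mathcal T)^p$, and (4.4) follows.

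For (4.5), put $\epsilon_i:=b^*_{2^i}$ and $\Gamma_i:=\Lambda_{\epsilon_i}$. These trees increase with $i$, and $\#\Gamma_i<2^i$. By (4.4), $\epsilon_i\to0$. If $h_I>0$, then the chain from any $J\supseteq I$ down to $I$ shows that $\tilde b_J>0$. Hence $b_I>0$, and $I\in\Gamma_i$ for large $i$. By (4.1) and Lemma 4.3,
$$
E(\Gamma_k)^\sigma\le\sum_{i\ge k}\|G_{\Gamma_{i+1}\setminus\Gamma_i}\|_p^\sigma\le C\sum_{i\ge k}(2^{i/p}\epsilon_i)^\sigma .\qquad\square
$$

We shall use the discrete Hardy inequalities [DL, Chapter 2, §3] in the following form. Let $0<\sigma<\infty$ and $\gamma>\alpha>0$. Suppose that nonnegative sequences $(x_k)$, $(y_k)$ satisfy one of the two conditions
$$
x_k^\sigma\le\sum_{i\ge k}y_i^\sigma\quad(k\ge0),\qquad\qquad 
x_k^\sigma\le\sum_{i=0}^k\big(2^{-\gamma(k-i)}y_i\big)^\sigma\quad(k\ge0).\tag{4.6}
$$
Then $\|(2^{k\alpha}x_k)\|_{\ell_q}\le C\|(2^{k\alpha}y_k)\|_{\ell_q}$.

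For a nonincreasing sequence $(e_n)_{n\ge0}$, let $|e|_{\alpha,q}$ be the right side of (2.1) with $e_n$ in place of $t_n(f)_X$. By monotonicity,
$$
|e|_{\alpha,q}\asymp\|(2^{k\alpha}e_{2^k-1})_{k\ge0}\|_{\ell_q},\qquad 
\|b\|_{\ell_{\tau,q}}\asymp\|(2^{k/\tau}b^*_{2^k})_{k\ge0}\|_{\ell_q}.
$$
Also, $|e|_{\alpha,q}\asymp|(e_{\kappa n})_{n\ge0}|_{\alpha,q}$ for each fixed integer $\kappa\ge1$.

**Corollary 4.5** *For $\alpha>0$ and $0<q\le\infty$, we have $|e|_{\alpha,q}\asymp\|b\|_{\ell_{\tau,q}}\asymp\|\tilde b\|_{\ell_{\tau,q}}$. The same holds when $p=r=\infty$.*

**Proof:** For $p<\infty$, (4.4) gives $\|b\|_{\ell_{\tau,q}}\le\|\tilde b\|_{\ell_{\tau,q}}\le C|e|_{\alpha,q}$. From (4.5) and the first Hardy inequality we get $|e|_{\alpha,q}\le C\|b\|_{\ell_{\tau,q}}$.

If $p=r=\infty$, then $M_I=\sup_{J\subseteq I}h_J$, so $b_I\asymp\tilde b_I\asymp M_I$. Moreover, $E(\mathcal T)\le\epsilon$ if and only if $\mathcal T$ contains the set $\{I:M_I>\epsilon\}$, which is closed under taking parents. Hence $e_n=M^*_{n+1}$, and the assertion follows. □

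## 5 Near best tree approximation

Let $X$ satisfy (2.2), let $f\in X$, and apply §4 to $h_I:=|I|^{-s/d-1/2}a_I(f)$. By (2.2), the sequence in (2.3) satisfies $\tilde b_I(f)\asymp M_I$. If $S$ is indexed by a tree $\mathcal T$, then $f$ and $f-S$ have the same coefficients outside $\mathcal T$. Therefore
$$
\|f-P_{\mathcal T}f\|_X\asymp E(\mathcal T),\qquad t_n(f)_X\asymp e_n.\tag{5.1}
$$
The comparison of two index sets below follows the proof that thresholding is near best for $n$-term approximation [Te].

**Proof of Theorem 2.3:** By Lemma 4.2, $\Lambda:=\Lambda_\epsilon$ is a tree. Let $\mathcal T$ be any tree with $\#\mathcal T\le N$. Then $\#(\mathcal T\setminus\Lambda)\le\#(\Lambda\setminus\mathcal T)$, and $\tilde b_I>\epsilon$ for all $I\in\Lambda$. Lemmas 4.3 and 4.2 give
$$
\|G_{\mathcal T\setminus\Lambda}\|_p^p\le C\epsilon^p\#(\mathcal T\setminus\Lambda)\le C\epsilon^p\#(\Lambda\setminus\mathcal T)\le CE(\mathcal T)^p.
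$$
By (4.1),
$$
E(\Lambda)^\sigma\le E(\mathcal T)^\sigma+\|G_{\mathcal T\setminus\Lambda}\|_p^\sigma\le CE(\mathcal T)^\sigma .
$$
Take the infimum over $\mathcal T$ and use (5.1). □

## 6 Proofs of Theorems 2.2 and 2.4

**Proof of Theorem 2.2:** By (5.1), $\|f\|_{\mathcal A^\alpha_q(X,tree)}\asymp|e|_{\alpha,q}$. Since $\tilde b_I(f)\asymp M_I$, Corollary 4.5 gives (2.4). □

For Theorem 2.4, put $r_0:=\min(p,2)$, $r_1:=\max(p,2)$ and $h_I:=|I|^{-1/2}a_I(f)$. Then $\|f\|_{Z_i}\asymp\|h\|_{p,r_i}$ for $i=0,1$, and $\delta=1/r_0-1/r_1$. In particular $\|f\|_{Z_1}\le C\|f\|_{Z_0}$. The next lemma uses the smallest cube containing a point, a device familiar from [Te] and [CDH].

**Lemma 6.1** *If $h$ has at most $n$ nonzero entries, $n\ge2$, then $\|h\|_{p,r_0}\le C(\log n)^\delta\|h\|_{p,r_1}$.*

**Proof:** Normalize so that $\|h\|_{p,r_1}=1$. Then $h_I\le|I|^{-1/p}$ for all $I$. By the triangle inequality, the entries with $h_I<n^{-1}|I|^{-1/p}$ contribute at most $1$ to $\|h\|_{p,r_0}$. We discard them.

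Given $x$ in one of the remaining cubes, let $K$ be the smallest remaining cube containing $x$, and put $\nu:=\lceil p\log_2n\rceil$. The sum of $h_I$ over the ancestors more than $\nu$ generations above $K$ is at most
$$
C2^{-\nu/p}|K|^{-1/p}\le Cn^{-1}|K|^{-1/p}\le Ch_K .
$$
At most $\nu+1$ other remaining cubes contain $x$. Hölder's inequality therefore gives
$$
\Big(\sum_{I\ni x}h_I^{r_0}\Big)^{1/r_0}\le C(\nu+1)^\delta\Big(\sum_{I\ni x}h_I^{r_1}\Big)^{1/r_1}.
$$
Now take $L_p$ norms. □

**Proof of Theorem 2.4:** (a) Taking unions of near best trees, we find nested trees $\mathcal T_k$ with $\#\mathcal T_k\le2^{k+1}$ and $\|f-P_{\mathcal T_k}f\|_{Z_1}=O(2^{-k\alpha})$. By Lemma 6.1,
$$
\|P_{\mathcal T_{i+1}\setminus\mathcal T_i}f\|_{Z_0}=O(i^\delta2^{-i\alpha}).
$$
Summing over $i\ge k$ gives $\|f-P_{\mathcal T_k}f\|_{Z_0}=O(k^\delta2^{-k\alpha})$, which proves (a).

(b) Choose integers $1\le k_1<k_2<\cdots$ such that $N_i:=2^{dk_i}$ satisfies $\eta_{N_i}\le4^{-i}$. Choose cubes $Q_i\in\mathcal D_{N_i}$ lying in distinct unit cubes. Fix $v\ne0$, and let $u_i$ be the positive multiple of
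$$
\sum_{I\subseteq Q_i,\ \ell(I)>2^{-k_i}\ell(Q_i)}|I|^{1/2}\psi_I^v
$$
with $\|u_i\|_{Z_1}=1$. Each point of $Q_i$ lies in exactly $k_i$ of these cubes, so $\|u_i\|_{Z_0}\asymp k_i^\delta$. The sum has at most $N_i$ terms, and $Q_i$ has $N_i$ strict ancestors. Hence $u_i\in\Sigma^t_{2N_i}$. Put
$$
f:=\sum_{i\ge1}2^{-i}N_i^{-\alpha}u_i .
$$
The series converges in both $L_p$ and $B_p$.

With $N_0:=0$, the sum of the first $i-1$ terms lies in $\Sigma^t_{4N_{i-1}}$. Thus
$$
t_n(f)_{Z_1}\le2^{1-i}N_i^{-\alpha},\qquad 4N_{i-1}\le n<4N_i .
$$
It follows that $\|f\|_{\mathcal A_q^\alpha(Z_1,tree)}\le C\|(2^{-i})\|_{\ell_q}<\infty$ for every $q$.

On the other hand, a tree with at most $N_i$ nodes contains no cube of level $N_i$ or more. It therefore misses all the indices of $u_i$, and
$$
t_{N_i}(f)_{Z_0}\ge c\,2^{-i}N_i^{-\alpha}k_i^\delta\ge c\,2^i\eta_{N_i}N_i^{-\alpha}(\log N_i)^\delta .
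$$
This proves (b). The choice $\eta_n=(\log(n+2))^{-\delta}$ gives the strict inclusion. □

## 7 Proof of Theorem 2.5

We show that tree approximation of $f$ in $L_p$ is equivalent to tree approximation of the sequence $\omega_I:=\omega_I(f)$. We use the notation of §4 with $h=\omega$ and $r=\infty$, so that
$$
E(\mathcal T)=\Big\|\sup_{I\notin\mathcal T}\omega_I\chi_I\Big\|_p,\qquad M_I=b_I^\sharp(f).
$$
Maximal functions of local errors go back to the sharp functions of Fefferman and Stein; see [DS].

Let $\mathcal M$ be the Hardy–Littlewood maximal operator over cubes. Put $\mathcal M_\rho u:=(\mathcal M|u|^\rho)^{1/\rho}$ for $\rho<\infty$, and $\mathcal M_\infty u:=\|u\|_\infty$. By our choice of $\rho$, the operator $\mathcal M_\rho$ is bounded on $L_p$.

Let $P_j$ be the sum of the operators $A_I$ over all cubes of level less than $j$. Then $P_0=0$, and $P_ju=\sum_{I\in\mathcal D_j}\langle u,\tilde\psi_I^0\rangle\psi_I^0$ for $j\ge1$. The spaces $U_j$ increase with $j$. If $g\in U_j$, then $P_jg=g$, and $A_I(g)=0$ for all $I$ of level at least $j$.

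The restriction of $U_j$ to a cube is a finite dimensional space of bounded functions. Hence the minimum in (2.5) is attained, say at $g_I$. By scaling,
$$
\|g\|_{L_\infty(J)}\le C|J|^{-1/\rho}\|g\|_{L_\rho(J)},\qquad g\in U_j,\ J\in\mathcal D_j .
$$
If $\ell(J)\le\ell(I)$, then $g_I$ competes in the definition of $\omega_J$, and so
$$
\|g_J-g_I\|_{L_\infty(J)}\le C|J|^{-1/\rho}\|f-g_I\|_{L_\rho(J[L])}.\tag{7.1}
$$

**Lemma 7.1** *There is an integer $\kappa$ such that $e_{\kappa n}\le Ct_n(f)_{L_p}$ for all $n\ge0$.*

**Proof:** Let $S$ be indexed by a tree $\mathcal T$, and let $J\notin\mathcal T^L$ have level $j$. A cube $I\in\mathcal T$ of level at least $j$ lies in some $I'\in\mathcal T\cap\mathcal D_j$, and $I[m]\subset I'[m]$. Since $J\not\subset I'[2L]$, the cube $I'[m]$ is disjoint from $J[L]$. Therefore
$$
S=P_jS\quad\text{on }J[L],\qquad P_jS\in U_j.\tag{7.2}
$$
It follows that
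$$
\omega_J\le|J|^{-1/\rho}\|f-S\|_{L_\rho(J[L])}\le C\mathcal M_\rho(f-S)(x),\qquad x\in J .
$$
Hence $E(\mathcal T^L)\le C\|f-S\|_p$, and Lemma 3.2 bounds $\#\mathcal T^L$. □

The case $n=0$ shows that $\|\omega\|_{p,\infty}<\infty$, as required in §4. The next proof adapts the stopping time argument behind Lerner's local oscillation formula [Le].

**Lemma 7.2** *For every $K\in\mathcal D_+$,*
$$
\|f-g_K\|_{L_p(K)}\le C\Big\|\sup_{J\subseteq K}\omega_J\chi_J\Big\|_p .
$$

**Proof:** For $p=\infty$ this follows from (2.5), so let $p<\infty$. Fix $A>1$, and select the maximal dyadic cubes $J\subseteq K$ for which
$$
|J|^{-1}\int_{J[L]}|f-g_K|^\rho>A\omega_K^\rho .
$$
The cube $K$ itself is not selected, and no cube is selected if $\omega_K=0$.

The function $|f-g_K|^\rho\chi_{K[L]}$ has integral $\omega_K^\rho|K|$. On each selected cube, its maximal function exceeds $(2L+1)^{-d}A\omega_K^\rho$. By the weak type $(1,1)$ of $\mathcal M$, we can choose $A=A(d,L)$ so that the selected cubes have total measure at most $|K|/2$.

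At almost every point of $K$ outside the selected cubes, Lebesgue's differentiation theorem gives $|f-g_K|^\rho\le A\omega_K^\rho$. For a selected $J$, comparison with its parent gives
$$
|J|^{-1}\int_{J[L]}|f-g_K|^\rho\le2^dA\omega_K^\rho .
$$
By (7.1), $|g_J-g_K|\le C\omega_K$ on $J$. Thus
$$
|f-g_K|\chi_K\le C\omega_K\chi_K+\sum_{J\text{ selected}}|f-g_J|\chi_J\quad\text{a.e.}
$$

Repeat the construction in each selected cube. The $k$-th generation has measure at most $2^{-k}|K|$. We obtain a family $\mathcal S$, consisting of $K$ and all generations, such that
$$
|f-g_K|\chi_K\le C\sum_{J\in\mathcal S}\omega_J\chi_J\quad\text{a.e.}
$$
Let $F_J$ be the part of $J\in\mathcal S$ not covered by the next generation. The sets $F_J$ are disjoint, and $|F_J|\ge|J|/2$. We claim that
$$
\Big\|\sum_{J\in\mathcal S}\omega_J\chi_J\Big\|_p\le C\Big\|\sum_{J\in\mathcal S}\omega_J\chi_{F_J}\Big\|_p.
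$$
For $p\le1$, the $p$-th power of the left side is at most $\sum\omega_J^p|J|\le2\sum\omega_J^p|F_J|$. For $p>1$, test against $0\le u\in L_{p'}$, and use $\int_Ju\le2\int_{F_J}\mathcal Mu$ together with the boundedness of $\mathcal M$ on $L_{p'}$. This proves the claim. The lemma follows because $\sum_{J\in\mathcal S}\omega_J\chi_{F_J}\le\sup_{J\subseteq K}\omega_J\chi_J$. □

To build an approximant we first approximate locally and then project, as DeVore and Popov [DP] do for splines.

**Lemma 7.3** *There is an integer $\kappa$ such that $t_{\kappa n}(f)_{L_p}\le Ce_n$ for all $n\ge0$.*

**Proof:** Let $\mathcal T$ be a tree. Adjoin to it the children and grandchildren of its nodes, and apply Lemma 3.2 to the result with $R:=5m$. This gives a tree $\mathcal G\supset\mathcal T$ with $\#\mathcal G\le\kappa\,\#\mathcal T$. Put
$$
u:=\sum_{K\in\partial\mathcal G}g_K\chi_K,\qquad S:=P_{\mathcal G}u .
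$$
Since $g_K=0$ for $K\in\mathcal D_0$, the function $u$ is bounded and has compact support. No subcube of a cube of $\partial\mathcal G$ belongs to $\mathcal T$, so Lemma 7.2 gives
$$
\|f-u\|_p\le CE(\mathcal T).\tag{7.3}
$$

Fix $K\in\partial\mathcal G$ of level $j$. Let $K'\supseteq K$ be the cube of level $\max(j-2,0)$, and put $g:=g_{K'}$. By the construction of $\mathcal G$, we have $K'\notin\mathcal T$. We claim that
$$
\|u-g\|_{L_\infty(K[R])}\le C\omega_{K'}.\tag{7.4}
$$
Let $J\in\partial\mathcal G$ meet $K[R]$, and use Lemma 3.2(iii). If $J\in\mathcal D_0$, then $j\le1$ and $g_J=g=0$. Otherwise $\ell(K')/8\le\ell(J)\le\ell(K')/2$ and $J\subset K'[R]$. Since $L\ge2R$, it follows that $J[L]\subset K'[L]$. Now (7.1) gives $|g_J-g|\le C\omega_{K'}$ on $J$, which proves (7.4).

Put $i:=\max(j-1,0)$. Let $\Gamma$ be the set of $I\in\mathcal G$ of level $i$ or $j$ for which $I[m]$ meets $K$. By Lemma 3.2(i) and (ii), $S=P_iu+P_\Gamma u$ on $K$. Since $g\in U_i$,
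$$
S-g=P_i(u-g)+P_\Gamma(u-g)\quad\text{on }K .
$$
On $K$, the right side is a sum of boundedly many terms $\langle u-g,\tilde\psi_I^v\rangle\psi_I^v$, each with $I[m]\subset K[4m+1]\subset K[R]$. Moreover, $\|\tilde\psi_I^v\|_1\|\psi_I^v\|_\infty\le C$. By (7.4),
$$
|S-u|\le|S-g|+|u-g|\le C\omega_{K'}\le C\sup_{I\notin\mathcal T}\omega_I\chi_I\quad\text{on }K .
$$
Hence $\|S-u\|_p\le CE(\mathcal T)$. Together with (7.3), this proves the lemma. □

**Proof of Theorem 2.5:** (a) Lemmas 7.1 and 7.3 give $\|f\|_{\mathcal A_q^\alpha(L_p,tree)}\asymp|e|_{\alpha,q}$. Apply Corollary 4.5 with $\tilde b=b^\sharp(f)$.

(b) Let $o_I(f)$ be the polynomial version of $\omega_I(f)$, and put
$$
E'(f;\mathcal T):=\Big\|\sup_{I\notin\mathcal T}o_I(f)\chi_I\Big\|_p,\qquad e_n':=\inf_{\#\mathcal T\le n}E'(f;\mathcal T).
$$
The quantity $E'(f;\mathcal T)$ decreases as $\mathcal T$ grows, and it is at most $C\|\mathcal M_\rho f\|_p\le C\|f\|_p$. With $\sigma:=\min(1,\rho)$, its $\sigma$-th power is subadditive in $f$.

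By Corollary 4.5, it suffices to prove $|e'|_{\alpha,q}\asymp\|f\|_{\mathcal A_q^\alpha(L_p,tree)}$. Polynomial reproduction gives $\omega_I\le o_I$, and hence $\|f\|_{\mathcal A_q^\alpha(L_p,tree)}\le C|e'|_{\alpha,q}$ by Lemma 7.3.

For the converse, let $S$ be indexed by a tree $\mathcal T$, and let $K\in\partial\mathcal T^L$. If $K\in\mathcal D_0$, then $S=0$ on $K[L]$ by (7.2). Otherwise (7.2), Taylor's formula and the equivalence of quasi-norms in finite dimensions give
$$
o_J(S)\le C\Big(\frac{\ell(J)}{\ell(K)}\Big)^\beta|K|^{-1/\rho}\|S\|_{L_\rho(K[L])}\le C\Big(\frac{\ell(J)}{\ell(K)}\Big)^\beta\mathcal M_\rho S(x),\qquad x\in J\subseteq K .
$$
Adjoining to $\mathcal T^L$ the first $\nu$ generations of descendants of its nodes, we obtain a tree $\mathcal G$ with
$$
\#\mathcal G\le C2^{\nu d}\#\mathcal T,\qquad E'(S;\mathcal G)\le C2^{-\nu\beta}\|S\|_p.\tag{7.5}
$$

Now let $f\in\mathcal A_q^\alpha(L_p,tree)$. Put $S_{-1}:=0$, and choose $S_i\in\Sigma^t_{2^i}$, $i\ge0$, with
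$$
\|f-S_i\|_p\le t_{2^i}(f)_{L_p}+4^{-i\alpha}\|f\|_p .
$$
The numbers $y_i:=\|f-S_i\|_p+\|f-S_{i-1}\|_p$ satisfy $\|(2^{i\alpha}y_i)\|_{\ell_q}\le C\|f\|_{\mathcal A_q^\alpha(L_p,tree)}$.

Fix $\gamma$ with $\alpha<\gamma<\beta/d$, and let $k\ge0$. For $0\le i\le k$, apply (7.5) to $S_i-S_{i-1}\in\Sigma^t_{2^{i+1}}$ with $\nu=\lceil\gamma(k-i)/\beta\rceil$. The union of the resulting trees has at most
$$
C\sum_{i=0}^k2^i2^{(k-i)\gamma d/\beta}\le\kappa2^k
$$
nodes, for a fixed integer $\kappa$. Writing $f=(f-S_k)+\sum_{i=0}^k(S_i-S_{i-1})$, we get
$$
(e'_{\kappa2^k})^\sigma\le C\sum_{i=0}^k\big(2^{-\gamma(k-i)}y_i\big)^\sigma .
$$
The second Hardy inequality in (4.6), together with $e_0'\le C\|f\|_p$, gives $|e'|_{\alpha,q}\le C\|f\|_{\mathcal A_q^\alpha(L_p,tree)}$. Finally, two wavelet systems can be treated with the same $L$ and $\rho$, so they have the same class. □

**Remark 7.4** The equivalence (2.4) is false for $X=L_1$, $p=1$. For the Haar system on $\mathbb R$, the function $f_n:=2^n\chi_{[0,2^{-n})}$ lies in $\Sigma_n^t$ and has norm $1$. Thus $\|f_n\|_{\mathcal A_q^\alpha(L_1,tree)}\le Cn^\alpha$. However, $\|A_I(f_n)\|_1=1$ for $I=[0,2^{-j})$, $0\le j<n$, so $\|b(f_n)\|_{\ell_{\tau,q}}\ge cn^{\alpha+1}$.

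## 8 Proof of Theorem 2.6

Fix $f\in X$, write $c_I^w:=c_I^w(f)$, and put
$$
e_n^w:=\inf_{\#\mathcal T\le n}\Big(\sum_{I\notin\mathcal T}c_I^w\Big)^{1/p},\qquad \bar e_n:=\sup_{w\in W}e_n^w .
$$
As in §5, assumption (2.7) gives
$$
t_n(f)_X^p\asymp\inf_{\#\mathcal T\le n}\ \sup_{w\in W}\ \sum_{I\notin\mathcal T}c_I^w.\tag{8.1}
$$
We show that the infimum and the supremum can be interchanged at the cost of doubling the number of nodes. The method, convex relaxation followed by rounding, is a standard one in combinatorial optimization.

We use the following case of Fan's minimax theorem [Fa]. Let $\mathcal U$ be a compact convex set in a Hausdorff topological vector space, and let $W$ be a convex set. Suppose that $F:\mathcal U\times W\to\mathbb R$ is affine in each variable and continuous in the first. Then $\min_u\sup_wF(u,w)=\sup_w\min_uF(u,w)$.

**Lemma 8.1** *For all $n\ge0$, we have $c\,t_{2n}(f)_X\le\bar e_n\le C\,t_n(f)_X$.*

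**Proof:** The right inequality is immediate from (8.1).

For the left one, let $\mathcal U\subset[0,1]^{\mathcal D_+}$ be the closed convex hull, in the product topology, of the indicator sequences of the trees with at most $n$ nodes. This set is compact. Every $u\in\mathcal U$ satisfies $u_I\le u_{\hat I}$ for $I\notin\mathcal D_0$ and $\sum_Iu_I\le n$, because these conditions define a closed convex set. Put
$$
F(u,w):=\sum_I(1-u_I)c_I^w .
$$
This function is affine in each variable. It is continuous in $u$ because $\sum_Ic_I^w<\infty$. In particular, $\min_uF(u,w)=(e_n^w)^p$. The minimax theorem gives a $u\in\mathcal U$ with $\sup_wF(u,w)=\bar e_n^{\,p}$.

The set $\mathcal T:=\{I:u_I>1/2\}$ is a tree with at most $2n$ nodes. Outside $\mathcal T$ we have $1\le2(1-u_I)$, so
$$
\sup_{w\in W}\sum_{I\notin\mathcal T}c_I^w\le2\bar e_n^{\,p}.
$$
Now use (8.1). □

**Proof of Theorem 2.6:** For each $w\in W$, apply Lemma 4.4 with $r=p$, $h_I:=(c_I^w/|I|)^{1/p}$ and $\tilde b_I:=M_I$. Then $e_n=e_n^w$ and $b_I=b_I(f;w)$, and the constants do not depend on $w$. Taking suprema over $w$ gives
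$$
n^{1/p}\,\bar b_n(f)\le C\bar e_{\lfloor n/2\rfloor},\qquad 
\bar e_{2^k-1}^{\,p}\le C\sum_{i\ge k}2^i\,\bar b_{2^i}(f)^p .
$$
As in Corollary 4.5, these inequalities imply $|\bar e|_{\alpha,q}\asymp\|(\bar b_n(f))\|_{\ell_{\tau,q}}$. By Lemma 8.1, $|\bar e|_{\alpha,q}\asymp\|f\|_{\mathcal A_q^\alpha(X,tree)}$. □

**Remark 8.2** The equivalence (2.4) is false for $X=B^0_{p,r}$ with $p<\infty$ and $r\ne p$. Here the quasi-norm is that of $\ell_r(\ell_p)$, applied to the numbers $x_I:=|I|^{1/p-1/2}a_I(f)$. In both examples below, the unspecified $x_I$ are zero.

If $r>p$, take $x_I=1$ on a chain of $n$ nested cubes of levels $0,\dots,n-1$. Then $\|f\|_{\mathcal A_q^\alpha(X,tree)}\le Cn^{\alpha+1/r}$, while $\|b(f)\|_{\ell_{\tau,q}}\ge cn^{\alpha+1/p}$.

If $r<p$, take $x_I=1$ on $n$ cubes of levels $n+1,\dots,2n$ that lie in distinct unit cubes. A tree with at most $n^2/2$ nodes misses at least half of them, so $\|f\|_{\mathcal A_q^\alpha(X,tree)}\ge cn^{2\alpha+1/r}$. The sequence $b(f)$ has at most $3n^2$ nonzero entries, each at most $Cn^{-1/p}$. Hence $\|b(f)\|_{\ell_{\tau,q}}\le Cn^{2\alpha+1/p}$.
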